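\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\varphi}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{The Hilbert--Weierstrass and Tonelli--Morrey Theorems of Higher Order for Non-Differentiable Lagrangians: the Sharp Modulus of Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study local extrema of the functional
$$F(u)=\int_a^b \big[f(t,u,\dots,u^{(n)})+g(t,u,\dots,u^{(n-1)})\big]\,dt,$$
where $f\in C^{j+1}$, $j\ge1$, while $g$ is only measurable in $t$ and has a concave modulus of continuity $\omega_k$ in the variable $u^{(n-k)}$. In general $F$ has no Euler--Lagrange equation. We prove that an extremum of class $C^n$ is nevertheless of class $C^{n+j}$ wherever the Hessian of $f$ in the last variable is invertible, provided that
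$$\int_0^1\omega_k(s)^{\frac{k+j}{2k}}\,s^{-1-\frac jk}\,ds<\infty\qquad(k=1,\dots,n).$$
The same conclusion holds on all of $[a,b]$ for extrema in $W^{n,1}$ if, in addition, $f$ is strongly convex on bounded sets and superlinear in its last variable, satisfies a Tonelli--Morrey condition, and obeys a Hessian bound that is void when $g$ is Lipschitz. Neither the integral condition nor the exponent in the Hessian bound can be weakened. In particular, for $n\ge2$ and $g=g(t,u)$, H\"older continuity in $u$ with exponent greater than $2/(n+1)$ is enough for $u\in C^{n+1}$, and the exponent $2/(n+1)$ is not. For $g=0$ we recover Khoramian's higher-order regularity theorems.
\end{abstract}

\section{Introduction}

A boundary value problem with a variational structure is usually solved in two stages. One first finds an extremum of an integral functional in a Sobolev space, and then shows that it has classical derivatives. For first-order integrals the second stage rests on two theorems. The Hilbert--Weierstrass theorem passes from $C^1$ to $C^2$, and the Tonelli--Morrey theorem uses growth conditions to reach $C^2$ from the Sobolev space (see \cite[Theorems 7.1.13 and 7.1.14]{DM} and \cite[Chapters 15 and 16]{Cl}).

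Khoramian \cite{Kh} stated both theorems for scalar integrals of any order $n$ with a Lagrangian $f$ of class $C^2$. By his Theorem 2.5, a local extremum of class $C^n$ is of class $C^{n+1}$ wherever the second derivative of $f$ in the last variable is nonzero. His main result, Theorem 3.4, gives $u\in C^{n+1}[a,b]$ for a local extremum in $W^{n,2}$. It assumes that $f$ grows at most quadratically, that its first derivatives in the dependent variables grow at most linearly, and that along $u$ its derivative in the last variable maps $\R$ onto $\R$ with positive slope. Much weaker growth conditions are known to make $u^{(n)}$ bounded; see Clarke and Vinter \cite{CV}, Sarychev and Torres \cite{ST}, Gavriel and Vinter \cite{GV}, and Bernis, Bettiol and Mariconda \cite{BBM}. These works use Lipschitz conditions or subgradient bounds in the lower-order variables, which lead to some form of the Euler--Lagrange equation.

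Without such conditions, the theory has been developed mainly for first-order integrals. A lower-order term that is $\alpha$-H\"older in $u$, $0<\alpha<1$, leads to the optimal class $C^{1,\alpha/(2-\alpha)}$. This goes back to Phillips \cite{Ph} and Giaquinta and Giusti \cite{GG}, and was extended by Hamburger \cite{Ha} and by Schmidt and Sch\"utt \cite{SS}. Gratwick and Preiss \cite{GP} showed that a merely continuous Lagrangian can have a minimizer that is non-differentiable on a dense set. In higher order, De Philippis, Hirsch and Nahon \cite{DHN} recently obtained $W^{n,\infty}$ regularity for Bernoulli problems. None of these results yields a continuous derivative of order $n+1$, which is the conclusion of the Hilbert--Weierstrass theorem.

We show that for $n\ge2$ this conclusion does not need a Lipschitz condition, and we determine exactly how much continuity it needs. Let $u$ take values in $\R^d$ and write $U=(u,u',\dots,u^{(n-1)})$. We consider
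\begin{equation}
F(u)=\int_a^b\big[f(t,U(t),u^{(n)}(t))+g(t,U(t))\big]\,dt,\tag{1-1}
\end{equation}
where $f=f(t,x,v)$ is at least of class $C^2$, $x=(x_0,\dots,x_{n-1})\in(\R^d)^n$ and $v\in\R^d$. A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$; we allow $\omega\equiv0$. Given moduli $\omega_1,\dots,\omega_n$, we assume:
\begin{itemize}
\item[(G)] $g$ is measurable in $t$, $g(\cdot,0)\in L^1(a,b)$, and for every bounded set in $(\R^d)^n$ there is a $K$ such that, for all $t$ and all $x,y$ in that set,
$$|g(t,x)-g(t,y)|\le K\sum_{k=1}^n\omega_k(|x_{n-k}-y_{n-k}|).$$
\end{itemize}
For an integer $j\ge1$, the decisive condition is
\begin{equation}
\int_0^1\omega_k(s)^{\frac{k+j}{2k}}\,s^{-1-\frac jk}\,ds<\infty\qquad\text{for }k=1,\dots,n.\tag{D$_j$}
\end{equation}
For $k\le j$ it says that $\omega_k\equiv0$. For $k>j$ and $\omega_k(s)=s^\alpha$ it says that $\alpha>2j/(k+j)$. Thus it admits nowhere differentiable terms $g$ whenever $n>j$.

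In Section 2 we prove that if $f\in C^{j+1}$ and (D$_j$) holds, then a local extremum of class $C^n$ is of class $C^{n+j}$ wherever $f_{vv}$ is invertible (Theorem \ref{classical}). In Section 3 we prove that a local extremum in $W^{n,1}$ belongs to $C^{n+j}[a,b]$ under three further hypotheses (H1)--(H3) (Theorem \ref{weak}). These two theorems contain Theorems 2.5 and 3.4 of \cite{Kh}. In Section 4 we show that (D$_j$) is necessary, and that the exponent in (H3) is optimal. For smooth $f$ and H\"older moduli, we also show that the extrema satisfying (H1)--(H3) make up exactly one H\"older--Zygmund class.

\section{Regularity of the classical solution}

Throughout, $C$ and $c$ denote positive constants that may change from line to line. We write $\mathcal P_k$ for the $\R^d$-valued polynomials of degree less than $k$, and $Jy(t)=\int_a^ty$. We call $u\in C^n[a,b]$ a \emph{classical local extremum} of $F$ if $F(u+\var)-F(u)$ has one sign (always $\ge0$ or always $\le0$) for all $\var\in C_0^\infty(a,b)$ with $\|\var^{(n)}\|_\infty$ small. Such variations preserve all boundary conditions, so none need to be specified.

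The H\"older--Zygmund class $\Lambda^s$, $s>0$, consists of the continuous functions whose $k$-th differences with step $r$ are $O(r^s)$. Here $k$ is any integer greater than $s$, and the class does not depend on its choice. For non-integer $s$ it is the usual H\"older class.

The first lemma identifies the size of the best variation on an interval of length $r$.

\begin{lemma}\label{scale}
Let $\omega\not\equiv0$ be a modulus and $k\ge1$. For each $r>0$ the equation $\Omega^2=\omega(\Omega r^k)$ has exactly one positive solution $\Omega(r)$, and the following hold.

(i) $\omega(\delta r^k)\le\delta^2$ for $\delta\ge\Omega(r)$.

(ii) $\Omega$ is continuous and nondecreasing, $\Omega(0+)=0$, and $\Omega(r)/r^k$ is nonincreasing.

(iii) For $j\ge0$, the series $\sum_{m\ge0}2^{mj}\Omega(2^{-m})$ converges if and only if
$$\int_0^1\omega(s)^{\frac{k+j}{2k}}s^{-1-\frac jk}\,ds<\infty.$$

(iv) If this holds for some $j\ge1$, then $\omega(s)\le Cs^{2/(k+1)}$ for $s\le1$.

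\noindent For $\omega(s)=s^\alpha$ we have $\Omega(r)=r^{k\alpha/(2-\alpha)}$.
\end{lemma}

\begin{proof}
The quotient $\omega(s)/s$ is positive and nonincreasing. So $\omega(\delta r^k)/\delta^2$ decreases strictly from $\infty$ to $0$ as $\delta$ increases, which gives existence, uniqueness and (i). With $s=\Omega(r)r^k$ we have
$$\Omega(r)=\sqrt{\omega(s)},\qquad r^k=\frac{s}{\sqrt{\omega(s)}},\qquad \frac{\Omega(r)}{r^k}=\frac{\omega(s)}s.$$
Since $0\le s\omega'(s)/\omega(s)\le1$ a.e., $\log r$ is a Lipschitz function of $\log s$ with derivative in $[\frac1{2k},\frac1k]$. This proves (ii). By (ii), the series in (iii) converges together with $\int_0^1\Omega(r)r^{-j-1}dr$, and the change of variable from $r$ to $s$ proves (iii). In (iv) we have $\Omega(r)\le Cr$ for small $r$, which reads $\omega(s)^{(k+1)/2}\le Cs$.
\end{proof}

Let $\Omega_k$ be the function associated with $\omega_k$ and $k$, with $\Omega_k=0$ if $\omega_k\equiv0$, and put $\Omega_*=\max_k\Omega_k$. The next lemma takes the place of the du Bois-Reymond lemma. Its proof ends with a standard argument of Campanato type \cite{Ca}.

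\begin{lemma}\label{momentum}
Let $f\in C^2$ and let $g$ satisfy (G). Let $u\in W^{n,\infty}(a,b)$, and suppose that $F(u+\var)-F(u)$ has one sign for all $\var\in C_0^\infty(a,b)$ with $\|\var^{(n)}\|_\infty$ small. Put
\begin{equation}
p=f_v(\cdot,U,u^{(n)}),\quad R=\sum_{k=1}^n(-1)^kJ^k\big[f_{x_{n-k}}(\cdot,U,u^{(n)})\big],\quad P=p+R.\tag{2-1}
\end{equation}

(i) If $j\ge0$ and $\sum_m2^{mj}\Omega_*(2^{-m})<\infty$, then $P$ agrees a.e.\ with a function in $C^j[a,b]$.

(ii) If $0<\beta<n$ and $\Omega_*(r)\le Cr^\beta$ for $r\le1$, then $P$ agrees a.e.\ with a function in $\Lambda^\beta[a,b]$.
\end{lemma}

\begin{proof}
Expand $f$ to second order, integrate the linear terms by parts, and estimate $g$ by (G). Using both $\var$ and $-\var$, we obtain for all small $\var$
$$\Big|\int_a^bP\cdot\var^{(n)}\Big|\le C\int_a^b\Big(|\var^{(n)}|^2+\sum_{k=1}^n\omega_k(|\var^{(n-k)}|)\Big).$$
Let $\xi\in C_0^\infty(0,1)$ be scalar, let $\mathbf e$ be a unit vector, and let $[t,t+r]\subseteq[a,b]$. For small $\delta>0$, the choice $\var(\tau)=\delta r^n\xi(\frac{\tau-t}r)\mathbf e$ gives
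$$\Big|\int_0^1P(t+rs)\xi^{(n)}(s)\,ds\Big|\le C_\xi\Big(\delta+\frac1\delta\sum_{k=1}^n\omega_k(\delta r^k)\Big).$$
Take $\delta=\Omega_*(r)$, or let $\delta\to0$ if $\Omega_*\equiv0$. By Lemma \ref{scale}(i), for small $r$,
\begin{equation}
\Big|\int_0^1P(t+rs)\xi^{(n)}(s)\,ds\Big|\le C_\xi\,\Omega_*(r).\tag{2-2}
\end{equation}

Choose $\eta\in C_0^\infty(0,1)$ with $\int\eta=1$ and $\int s^i\eta(s)\,ds=0$ for $1\le i<n$. On the left two thirds of $[a,b]$ define $P_r(t)=\int_0^1P(t+rs)\eta(s)\,ds$. The moments of $\eta(s)-2\eta(2s)$ of order less than $n$ vanish, so this function is $\xi^{(n)}$ for some $\xi\in C_0^\infty(0,1)$. Applying (2-2) to $\xi^{(l)}$ and to $\eta$, we get for each $l\ge0$ and small $r$
$$\|(P_r-P_{r/2})^{(l)}\|_\infty\le C_l\,r^{-l}\Omega_*(r),\qquad\|P_r^{(n)}\|_\infty\le Cr^{-n}\Omega_*(r).$$
Moreover $P_r\to P$ in $L^1$. In case (i), $P_{2^{-m}}$ is therefore a Cauchy sequence in $C^j$ with limit $P$. In case (ii), $\|P-P_r\|_\infty\le Cr^\beta$, so the $n$-th differences of $P$ with step $r$ are bounded by
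$$2^n\|P-P_r\|_\infty+r^n\|P_r^{(n)}\|_\infty\le Cr^\beta.$$
The right two thirds of $[a,b]$ are treated symmetrically.
\end{proof}

We can now prove the Hilbert--Weierstrass theorem for (1-1).

\begin{theorem}\label{classical}
Let $n,j\ge1$ and $f\in C^{j+1}$, and suppose that (G) and (D$_j$) hold. Let $u\in C^n[a,b]$ be a classical local extremum of $F$, and let $t_0\in[a,b]$ satisfy
$$\det f_{vv}(t_0,U(t_0),u^{(n)}(t_0))\ne0.$$
Then $u$ is of class $C^{n+j}$ in a neighbourhood of $t_0$ in $[a,b]$.
\end{theorem}

\begin{proof}
The function $P$ is continuous, so $P\in C^j[a,b]$ by Lemmas \ref{scale}(iii) and \ref{momentum}(i). By the Implicit Function Theorem, the equation $f_v(t,x,v)=y$ has a local solution $v=Z(t,x,y)$ of class $C^j$. Since $u^{(n)}$ is continuous,
\begin{equation}
u^{(n)}(t)=Z\big(t,U(t),P(t)-R(t)\big)\qquad\text{for $t$ near }t_0.\tag{2-3}
\end{equation}
If $u$ is of class $C^{n+l}$ near $t_0$, where $0\le l<j$, then $U$ and $R$ are of class $C^{l+1}$ there. By (2-3), $u$ is then of class $C^{n+l+1}$. Induction on $l$ completes the proof.
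\end{proof}

\begin{remark}
The rough term cannot be allowed to depend on $v$. For the scalar Lagrangian $(v-A(x_0))^2$ with $A$ continuous, every solution of $u^{(n)}=A(u)$ is a minimizer. If $u'(t_0)\neq0$, such a solution is of class $C^{n+1}$ near $t_0$ only when $A$ is of class $C^1$ near $u(t_0)$.
\end{remark}

\section{Regularity of the weak solution}

Let $u\in W^{n,1}(a,b)$ with $f(\cdot,U,u^{(n)})\in L^1$. We call $u$ a \emph{local extremum} of $F$ if $F(u+\var)-F(u)$ has one sign for all $\var\in W^{n,\infty}$ such that $\var$ has compact support in $(a,b)$, $\|\var^{(n)}\|_\infty$ is small, and the integrand of $F(u+\var)$ is integrable. Put
$$h(t,v)=f(t,U(t),v),\qquad p(t)=h_v(t,u^{(n)}(t)).$$
We use the following hypotheses.
\begin{itemize}
\item[(H1)] $h_{vv}$ is positive definite on $[a,b]\times\R^d$, and $h_v(t,\cdot)$ maps $\R^d$ onto $\R^d$ for every $t$.
\item[(H2)] There are $\gamma\in L^1(a,b)$ and $C,\eps>0$ such that
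$$|f_x(t,x,v)|\le\gamma(t)+C|f(t,x,v)|$$
for a.e.\ $t$, whenever $|x-U(t)|\le\eps$ and $|v-u^{(n)}(t)|\le\eps$.
\item[(H3)] For some $\alpha\in(0,1]$ we have $\omega_k(s)\le Cs^\alpha$ for all $k$ and $s\le1$, and
$$|h_{vv}|^{1-\alpha}\le C(1+|h_v|)^{2-\alpha}\qquad\text{on }[a,b]\times\R^d.$$
\end{itemize}
For $\alpha=1$ the last inequality is automatic.

The main task is to bound $p$, which is not even assumed to be integrable. Infinitesimal variations give no information when $g$ is not Lipschitz. We shall use variations of a definite size, and control $p$ in measure along a chain of shrinking intervals. We begin with two facts about polynomials.

\begin{lemma}\label{poly}
Let $I$ be an interval of length $r$.

(i) If $\var\in W^{k,1}(I)$ and $|\var|\le H$ on a subset of $I$ of measure at least $r/8$, then
$$r^l\|\var^{(l)}\|_{L^\infty(I)}\le C_k\Big(H+r^{k-1}\int_I|\var^{(k)}|\Big)\qquad(0\le l<k).$$

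(ii) There is $A=A(n)\ge1$ with the following property. If $E\subseteq I$, $|E|\ge r/2$ and $\psi_0\in L^1(I)$, then there is a unique $Q\in\mathcal P_n$ such that $\psi_0+1_EQ$ is orthogonal to $\mathcal P_n$ on $I$, and $\|Q\|_{L^\infty(I)}\le\frac Ar\int_I|\psi_0|$.
\end{lemma}

\begin{proof}
By scaling, let $r=1$. A set of measure $1/8$ contains $k$ points at mutual distances at least $1/(16k)$. Lagrange interpolation at these points proves (i) for $\var\in\mathcal P_k$. A general $\var$ differs in $C^{k-1}$ from a Taylor polynomial by at most $C\int_I|\var^{(k)}|$, and (i) follows.

By Chebyshev's inequality and (i), $\int_E|Q|^2\ge c\|Q\|_\infty^2$ for all $Q\in\mathcal P_n$. So the linear system for $Q$ in (ii) has a unique solution, and
$$c\|Q\|_\infty^2\le\int_E|Q|^2=-\int_I\psi_0\cdot Q\le\|\psi_0\|_1\|Q\|_\infty.\qedhere$$
\end{proof}

In Lemmas \ref{prelim}--\ref{bounded} we assume that $f\in C^2$, that (G) and (H1)--(H3) hold, and that $u$ is a local extremum. We write
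$$\Delta(t,z)=h(t,u^{(n)}(t)+z)-h(t,u^{(n)}(t)),\qquad\Gamma=|\gamma|+|h(\cdot,u^{(n)})|\in L^1.$$
Gronwall's inequality and (H2) give, for $|y|,|z|\le\eps$,
\begin{equation}
\big|f(t,U+y,u^{(n)}+z)-h(t,u^{(n)}+z)\big|\le C|y|\big(\Gamma(t)+|\Delta(t,z)|\big).\tag{3-1}
\end{equation}

Let $I\subset(a,b)$ be a compact interval. We call $\psi\in L^\infty(I)$ \emph{admissible} if it is orthogonal to $\mathcal P_n$ and vanishes outside a set on which $u^{(n)}$ is bounded. Extend $\psi$ by zero. Then $\var=J^n\psi$ is supported in $I$ and $|\var^{(n-k)}|\le|I|^k\|\psi\|_\infty$. The function $\Delta(\cdot,\psi)$ is bounded, so by (3-1) the integrand of $F(u+\var)$ is integrable when $\|\psi\|_\infty$ is small.

\begin{lemma}\label{prelim}
The map $(t,v)\mapsto(t,h_v(t,v))$ is a homeomorphism of $[a,b]\times\R^d$, and $u$ is a local minimum.
\end{lemma}

\begin{proof}
The map is bijective by (H1). Its inverse is continuous by the Implicit Function Theorem with the continuous parameter $t$.

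Choose $I$ and a set $E\subseteq I$ with $|E|\ge|I|/2$ on which $u^{(n)}$ is bounded. For a small $\lambda>0$ and a unit vector $\mathbf e$, let $\psi_m=1_E(\lambda\sin(mt)\mathbf e+Q_m)$ be admissible, as in Lemma \ref{poly}(ii). The polynomial $Q_m$ depends linearly on the moments of $\lambda1_E\sin(mt)\mathbf e$, so $Q_m\to0$. Hence $\psi_m\to0$ weakly, and $J^n\psi_m\to0$ in $C^{n-1}$. We have $\Delta(t,\psi_m)\ge p\cdot\psi_m+c|\psi_m|^2$, with $p$ bounded on $E$. So (3-1) and (G) give
$$\liminf_m\big(F(u+J^n\psi_m)-F(u)\big)\ge c\lambda^2|E|/2>0.$$
Thus $u$ is not a local maximum.
\end{proof}

For an interval $I$ put $e(I)=|I|^{\alpha/2}+\int_I\Gamma$. It is essential that the constants in the next lemma do not depend on $M$.

\begin{lemma}\label{step}
There are $\kappa,e_*\in(0,1)$ and $C_1>0$ with the following property. Let $M\ge1$, and let $I\subset(a,b)$ be a compact interval with $e(I)\le e_*$. If $|p|\le\kappa M$ on at least half of $I$, then there is $Q\in\mathcal P_n$ such that
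$$|p-Q|\le C_1M\,e(I)$$
outside a subset of $I$ of measure at most $|I|/20$.
\end{lemma}

\begin{proof}
Take $\kappa=1/(24A)$; the number $e_*\le\kappa$ will be small. Put $r=|I|$ and $\mu=r^{\alpha/2}$, so that $r\le\mu\le e_*$. By Lemma \ref{prelim} the set $\{|h_v|\le2M\}$ is compact. Define
$$\ell=M^2+\max\{|h_{vv}(t,v)|:|h_v(t,v)|\le2M\},\qquad\delta=\frac M{2\ell},\qquad\lambda=\mu\delta.$$
By (H3), $\ell^{1-\alpha}\le CM^{2-\alpha}$, that is, $\delta^\alpha\le CM\delta$. Therefore
$$\sum_k\omega_k(\lambda r^k)\le C(\delta r)^\alpha\le CM\lambda\mu.$$
Since $\lambda\le e_*$ is small, minimality, (3-1) and (G) show that every admissible $\psi$ with $|\psi|\le\lambda$ satisfies
\begin{equation}
0\le\int_I\big(\Delta(t,\psi)+\mu|\Delta(t,\psi)|\big)\,dt+CM\lambda r\,e(I).\tag{3-2}
\end{equation}

Let $G=\{t\in I:|p(t)|\le M\}$, a set on which $u^{(n)}$ is bounded. The function $v\mapsto\min(|h_v(t,v)|,2M)$ has Lipschitz constant at most $\ell$, and $\ell\delta=M/2$. Hence, for $|z|\le\lambda$,
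\begin{align}
|\Delta(t,z)-p(t)\cdot z|\le\tfrac\ell2|z|^2&\le\mu M|z|&&\text{if }t\in G,\tag{3-3}\\
|h_v(t,u^{(n)}(t)+z)|&\ge M/2&&\text{if }t\in I\setminus G.\tag{3-4}
\end{align}

\emph{The set $G$.} Suppose that $\psi$ is admissible, vanishes outside $G$ and satisfies $|\psi|\le\lambda$. Applying (3-2) and (3-3) to $\pm\psi$ gives $|\int_Gp\cdot\psi|\le CM\lambda r\,e(I)$. By the Hahn--Banach theorem in $L^1(G)$, there is $Q\in\mathcal P_n$ with
\begin{equation}
\int_G|p-Q|\le CMr\,e(I).\tag{3-5}
\end{equation}

\emph{The set $I\setminus G$.} Let $B\subseteq I\setminus G$ be a measurable set on which $u^{(n)}$ is bounded. For $t\in B$, let $\psi_0(t)$ be the minimum point of $\Delta(t,\cdot)$ on the ball $|z|\le\lambda/A$. It is unique and depends continuously on $(t,u^{(n)}(t))$, so it is measurable. Follow the curve of steepest descent from $z=0$ with unit speed for the time $\lambda/A$. By (3-4) we find
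$$\Delta(t,\psi_0(t))\le-\frac{M\lambda}{2A}\qquad(t\in B).$$
Put $\psi_0=0$ outside $B$. Lemma \ref{poly}(ii), with $E=\{t\in I:|p|\le\kappa M\}$, gives an admissible $\psi$ that equals $\psi_0$ outside $E$ and satisfies $|\psi|\le\lambda|B|/r$ on $E$. By (3-3), $|\Delta(t,\psi)|\le2\kappa M\lambda|B|/r$ on $E$. Since $\mu\le1/2$, the integral in (3-2) is at most
$$-\frac{M\lambda}{4A}|B|+3\kappa M\lambda|B|=-\frac{M\lambda}{8A}|B|.$$
Thus $|B|\le Cr\,e(I)$. Exhausting $I\setminus G$ by such sets $B$, we get $|I\setminus G|\le Cr\,e(I)$, which is at most $r/40$ if $e_*$ is small. Chebyshev's inequality in (3-5) completes the proof.
\end{proof}

\begin{lemma}\label{bounded}
The function $u$ belongs to $W^{n,\infty}(a,b)$.
\end{lemma}

\begin{proof}
By Lemma \ref{prelim} it is enough to bound $p$. Let $0<r_0<(b-a)/2$, put $r_m=2^{-m}r_0$, and define
$$S=\sum_{m\ge0}r_m^{\alpha/2}+2\sup_{|I|\le r_0}\int_I\Gamma.$$
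Then $S\to0$ as $r_0\to0$. Let $C_2$ be the constant in (3-6) below, which depends only on $n$ and $C_1$. Fix $r_0$ so that $S\le e_*$ and $C_2S\le\kappa/2$. Next choose $M_0\ge1$ with $|\{|p|>M_0\}|\le r_0/8$. Finally choose $M$ with $(1+C_2)M_0\le\kappa M/2$.

Let $t_0\in(a,\frac{a+b}2]$ be a point of approximate continuity of $p$, and put
$$T_m=[t_0,t_0+r_m],\qquad I_m=[t_0+r_m/4,\,t_0+r_m],\qquad e_m=e(I_m).$$
Almost every point lies in at most two of the intervals $I_m$, so $\sum e_m\le S$. We claim that Lemma \ref{step} applies to every $I_m$. When it does, let $Q_m$ be the polynomial it provides, and let $G_m\subseteq I_m$ be the set where $|p-Q_m|\le C_1Me_m$.

The lemma applies to $I_0$ by the choice of $M_0$ and $M$. On a set of measure at least $r_0/2$ we have $|Q_0|\le M_0+C_1Me_0$. So Lemma \ref{poly}(i) gives
$$\|Q_0\|_{L^\infty(T_0)}\le C(M_0+Me_0).$$
Suppose that Lemma \ref{step} applies to $I_0,\dots,I_m$. For every $i$ we have $|I_i\cap I_{i+1}|=\frac23|I_{i+1}|$ and $|I_i|=2|I_{i+1}|$. Hence, for $i<m$,
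$$|G_i\cap G_{i+1}|\ge\big(\tfrac23-\tfrac1{10}-\tfrac1{20}\big)|I_{i+1}|\ge r_i/8.$$
Lemma \ref{poly}(i) now gives $\|Q_{i+1}-Q_i\|_{L^\infty(T_i)}\le CM(e_i+e_{i+1})$. The intervals $T_i$ are nested, so summation yields
\begin{equation}
|p|\le C_2(M_0+MS)\le\kappa M\qquad\text{on }G_m.\tag{3-6}
\end{equation}
The set $G_m$ covers at least the fraction $\frac23-\frac1{10}>\frac12$ of $I_{m+1}$. So Lemma \ref{step} applies to $I_{m+1}$, and the claim follows.

Thus (3-6) holds for all $m$, and $|G_m|\ge|T_m|/2$. Approximate continuity gives $|p(t_0)|\le\kappa M$. The constant $M$ does not depend on $t_0$, and the right half of $[a,b]$ is treated symmetrically.
\end{proof}

We now reach the main theorem of the paper.

\begin{theorem}\label{weak}
Let $n,j\ge1$ and $f\in C^{j+1}$, and suppose that (G) and (D$_j$) hold. Let $u\in W^{n,1}(a,b)$ be a local extremum of $F$ for which (H1)--(H3) hold. Then $u\in C^{n+j}[a,b]$.
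\end{theorem}

\begin{proof}
By Lemma \ref{bounded}, $u\in W^{n,\infty}$. By Lemma \ref{momentum}(i), $p=P-R$ agrees a.e.\ with a continuous function on $[a,b]$. By Lemma \ref{prelim}, so does $u^{(n)}$. Hence $u\in C^n[a,b]$, and $u$ is a classical local extremum. Theorem \ref{classical} applies at every point of $[a,b]$.
\end{proof}

\begin{remark}
Theorem 3.4 of \cite{Kh} is contained in the case $d=j=\alpha=1$, $g=0$. Indeed, a local extremum for the $W^{n,2}$ norm is a local extremum in our sense. The linear bound on the first derivatives assumed there gives (H2), the assumption on the last variable is (H1), and (H3) is void. For Lipschitz $g$, the boundedness of $u^{(n)}$ under a condition like (H2) is of a known type \cite{CV}. The new case is that of non-Lipschitz $g$.
\end{remark}

\begin{remark}
By Lemma \ref{scale}(iv), condition (D$_j$) already implies the first part of (H3) with $\alpha=2/(n+1)$. So for $n\ge2$ it is always enough that
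$$|h_{vv}|\le C(1+|h_v|)^{2n/(n-1)}.$$
This holds for $f=(1+|v|^2)^{q/2}$ with any $q>1$, and for $f=e^{|v|^2}$.
\end{remark}

\begin{example}
Let $d=1$, $n\ge2$ and $0<\alpha<1$. The Weierstrass function $g(y)=\sum_{m\ge0}2^{-m\alpha}\cos(2^my)$ is $\alpha$-H\"older and nowhere differentiable. Nevertheless, every minimizer of
$$\int_a^b\Big[\tfrac12|u^{(n)}|^2+g(u)\Big]dt$$
under given boundary conditions lies in $C^{n+j}[a,b]$ if $\alpha>2j/(n+j)$. For $n=2$ the minimizers are of class $C^3$ as soon as $\alpha>2/3$. At the critical exponent logarithms decide. If $k\ge2$ and $\omega_k(s)=s^{2/(k+1)}(\log\frac1s)^{-\theta}$ near $0$, then the integral in (D$_1$) converges exactly when $\theta>2k/(k+1)$.
\end{example}

\section{Sharpness of the regularity theorems}

We construct functionals with a prescribed minimizer by penalizing the distance to it. This is a familiar device, used for continuous Lagrangians in \cite{GP}. To lose nothing in the modulus, we need an inequality of Gagliardo--Nirenberg type. The partition of unity in its proof is that of Harvey and Polking \cite{HP}.

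Fix $k\in\{1,\dots,n\}$ and a modulus $\omega\not\equiv0$, and let $\Omega$ be as in Lemma \ref{scale}. For $W\in L^2(\R;\R^d)$ put
$$[W]=\sup_I\frac1{\Omega(|I|)}\inf_{Q\in\mathcal P_k}\Big(\frac1{|I|}\int_I|W-Q|^2\Big)^{1/2},$$
where $I$ runs over all bounded intervals. The functions with $[W]<\infty$ form a translation-invariant Banach space $X$ with the norm $\|W\|_2+[W]$.

\begin{lemma}\label{converse}
Let $W\in X$.

(i) Every compactly supported $\var\in W^{k,2}(\R)$ satisfies
$$\Big|\int W\cdot\var^{(k)}\Big|\le C_k[W]\int\big(|\var^{(k)}|^2+\omega(|\var|)\big).$$

(ii) If $w^{(n)}=W$ on $(a,b)$ and $K$ is large, then $w$ is the unique minimizer in $w+W_0^{n,2}(a,b)$ of
\begin{equation}
F(u)=\int_a^b\Big[\tfrac12|u^{(n)}|^2+K\omega\big(|u^{(n-k)}-w^{(n-k)}|\big)\Big]dt.\tag{4-1}
\end{equation}
\end{lemma}

\begin{proof}
(i) Let $T$ be a nondegenerate compact interval containing the support of $\var$. For $\eta>0$ put $\mathcal E=|\var^{(k)}|^2+\omega(|\var|)+\eta1_T$. For $t\in T$, let $r(t)$ be the largest $r>0$ such that
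$$\frac1{2r}\int_{t-r}^{t+r}\mathcal E\ge2^{-4k-1}\Omega(r)^2.$$
It exists, because the inequality holds for small $r$ and fails for large $r$. By compactness and Vitali's lemma, there are finitely many disjoint intervals $B_l=(t_l-r_l,t_l+r_l)$, with $r_l=r(t_l)$ and $r_1\ge r_2\ge\cdots$, whose concentric triples $3B_l$ cover $T$.

Put $I_l=4B_l$ and $\delta_l=\Omega(r_l)$. The maximality of $r_l$ and the bound $\Omega(4r)\le4^k\Omega(r)$ give
$$\frac1{|I_l|}\int_{I_l}\mathcal E\le\tfrac12\delta_l^2=\tfrac12\omega(\delta_lr_l^k).$$
Hence $|\var|\le\delta_lr_l^k$ on at least half of $I_l$, and $\int_{I_l}|\var^{(k)}|^2\le Cr_l\delta_l^2$. By Lemma \ref{poly}(i),
\begin{equation}
|\var^{(i)}|\le C\delta_lr_l^{k-i}\quad\text{on }I_l\qquad(0\le i<k).\tag{4-2}
\end{equation}

Choose $\theta_l\in C_0^\infty(I_l)$ with $0\le\theta_l\le1$, $\theta_l=1$ on $3B_l$, and $|\theta_l^{(i)}|\le(C/r_l)^i$ for $i\le k$. The functions $\chi_l=\theta_l\prod_{m<l}(1-\theta_m)$ add up to $1$ on $T$. Since the $B_m$ are disjoint, a point $t$ lies in at most ten intervals $I_m$ with $r_m$ in a given range $[\rho,2\rho)$. So Leibniz's rule gives
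$$|\chi_l^{(i)}(t)|\le\Big(C\sum_{m\le l,\ t\in I_m}r_m^{-1}\Big)^i\le Cr_l^{-i}\qquad(1\le i\le k).$$
Together with (4-2), this shows that $\|(\chi_l\var)^{(k)}\|_2\le Cr_l^{1/2}\delta_l$. The function $(\chi_l\var)^{(k)}$ is supported in $I_l$ and orthogonal to $\mathcal P_k$. Therefore
$$\Big|\int W\cdot(\chi_l\var)^{(k)}\Big|\le C[W]\,r_l\delta_l^2\le C[W]\int_{B_l}\mathcal E.$$
Sum over $l$ and let $\eta\to0$.

(ii) Put $\var=(u-w)^{(n-k)}$, extended by zero. Apply (i) to $\lambda\var$, where $0<\lambda\le1$ and $C_k[W]\lambda\le1/4$. This gives
$$\Big|\int W\cdot\var^{(k)}\Big|\le\frac14\int|\var^{(k)}|^2+\frac{C_k[W]}\lambda\int\omega(|\var|).$$
For $K\ge C_k[W]/\lambda$ it follows that $F(u)-F(w)\ge\frac14\int|\var^{(k)}|^2$.
\end{proof}

\begin{theorem}\label{necessary}
Let $j\ge1$, and suppose that the moduli $\omega_1,\dots,\omega_n$ violate (D$_j$). Then there are a H\"older continuous $g$ satisfying (G) and a function $w\in C^n[a,b]$ with the following properties. For $f=\frac12|v|^2$, the function $w$ is the unique minimizer of $F$ in $w+W_0^{n,2}(a,b)$, and $w$ is of class $C^{n+j}$ on no subinterval of $[a,b]$.
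\end{theorem}

\begin{proof}
Choose $k$ for which the integral in (D$_j$) diverges, and put $\omega(s)=\min(\omega_k(s),s^{1/(k+1)})$. The integral diverges for $\omega$ as well, since otherwise Lemma \ref{scale}(iv) would give $\omega=\omega_k$ near $0$.

We first find $W_0\in X$ that is not of class $C^j$ near $0$. It is enough to consider scalar functions. If $j\ge k$, take $\max(t,0)^k$ times a smooth cutoff equal to $1$ near $0$. This function lies in $X$ because $\Omega(r)\ge c\min(r^k,1)$. If $j<k$, choose $\zeta\in C_0^\infty(-2,2)$ with $\zeta(t)=t^j$ on $[-1,1]$, and put
$$W_0(t)=\sum_{m\ge0}\Omega(2^{-m})\,\zeta(2^mt).$$
Fix $r>0$. The terms with $2^{-m}\le r$ have total $L^2$ norm at most $C\Omega(r)r^{1/2}$. The $k$-th derivatives of the remaining terms have disjoint supports up to endpoints, and are bounded by $C2^{mk}\Omega(2^{-m})\le C\Omega(r)/r^k$. By Taylor's formula, $W_0\in X$. On the other hand, Lemma \ref{scale}(iii) gives
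$$W_0^{(j)}(2^{-l})=j!\sum_{m=0}^l2^{mj}\Omega(2^{-m})\longrightarrow\infty\qquad(l\to\infty).$$

For a nondegenerate compact interval $T\subset(a,b)$ with rational endpoints, let $X_T$ consist of those $W\in X$ that agree a.e.\ on $T$ with a function in $C^j(T)$. It is a Banach space for the norm $\|W\|_X+\|W\|_{C^j(T)}$. A translate of $W_0$ shows that $X_T\ne X$, so $X_T$ is meagre in $X$ by the Open Mapping Theorem. By Baire's theorem, some $W\in X$ lies in no $X_T$.

Put $w=J^nW$ and take the functional (4-1). With the single nonzero modulus $\omega$, it satisfies (H1)--(H3) for $\alpha=1/(k+1)$. Lemma \ref{bounded} and Lemma \ref{momentum}(i), the latter with $j=0$, show that $w\in C^n[a,b]$.
\end{proof}

For H\"older moduli the description of the extrema is complete. We use the following standard properties of the classes $\Lambda^s$ (see \cite{DL,RS}):
\begin{itemize}
\item $y\in\Lambda^{s+1}$ if and only if $y\in C^1$ and $y'\in\Lambda^s$.
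\item Composition with smooth maps preserves $\Lambda^s[a,b]$.
\item Every $y\in\Lambda^s[a,b]$ has a compactly supported extension in $\Lambda^s(\R)$. For $k>s$, this extension is within $C|I|^s$ of $\mathcal P_k$ in $L^\infty(I)$, for every interval $I$.
\end{itemize}

\begin{theorem}\label{exact}
Let $\omega_k(s)=s^{\alpha_k}$, $0<\alpha_k<1$, for $k$ in a nonempty set $\mathcal K\subseteq\{1,\dots,n\}$, and let $\omega_k\equiv0$ for the other $k$. Put
$$\beta=\min_{k\in\mathcal K}\frac{k\alpha_k}{2-\alpha_k}.$$
For $u\in W^{n,1}(a,b)$ the following are equivalent.

(i) $u$ is a local extremum of some functional (1-1) with $f\in C^\infty$ for which (G) and (H1)--(H3) hold.

(ii) $u\in\Lambda^{n+\beta}[a,b]$.
\end{theorem}

\begin{proof}
Assume (i). We have $\beta<n$ and $\Omega_*(r)=r^\beta$ for $r\le1$. Lemmas \ref{bounded} and \ref{momentum}(ii) give $P\in\Lambda^\beta$. As in the proof of Theorem \ref{weak}, $u^{(n)}$ is continuous, so (2-3) holds near every point with a smooth $Z$. Since $U,R\in C^1$, we get $u^{(n)}\in\Lambda^{\min(1,\beta)}$. Whenever $u^{(n)}\in\Lambda^s$, we have $U,R\in\Lambda^{s+1}$, and hence $u^{(n)}\in\Lambda^{\min(s+1,\beta)}$. Finitely many steps give (ii).

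Assume (ii), and let $k$ attain the minimum defining $\beta$. Then $\beta<k$, so $u^{(n)}$ extends to an element of the space $X$ associated with $k$ and $\omega_k$. Lemma \ref{converse}(ii) gives (i).
\end{proof}

Finally, the exponent $(2-\alpha)/(1-\alpha)$ allowed by (H3) cannot be raised. For $n\ge2$ and $\alpha>2/(n+1)$, the following example satisfies every other hypothesis of Theorem \ref{weak} with $j=1$.

\begin{theorem}\label{hessian}
Let $n\ge1$, $d=1$, $0<\alpha<1$ and $N>\frac{2-\alpha}{1-\alpha}$. On $[a,b]=[-\frac12,\frac12]$ there are a smooth function $f=f(t,v)\ge0$ with
$$1\le f_{vv}\le C(1+|f_v|)^N,$$
a constant $K$, and a function $w\in W^{n,2}\setminus W^{n,\infty}$ that is the unique minimizer in $w+W_0^{n,1}(a,b)$ of
$$F(u)=\int_a^b\big[f(t,u^{(n)})+K|u-w|^\alpha\big]dt.$$
\end{theorem}

\begin{proof}
\emph{The Lagrangian.} Put $\nu=1/(N-1)<1-\alpha$ and $\sigma=n\alpha/(1-\alpha-\nu)$. For $0<|t|\le1$ let
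$$V(t)=2-\log|t|,\qquad\delta(t)=|t|^\sigma,\qquad M(t)=\delta(t)^{-\nu},$$
and let $w^{(n)}=V$. Choose a smooth nondecreasing $\eta$ with $\eta(s)=|s|^{-\nu}$ for $s\le-1$ and $\eta(s)=2+s$ for $s\ge0$. Then $\eta'\le C\eta^N$, because $N\nu=\nu+1$. Choose a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,-2]$ and $\chi=1$ on $[-1,\infty)$. Define
$$m(t,z)=\chi(z)M(t)\,\eta\Big(\frac z{\delta(t)}\Big),\qquad f(t,v)=\frac{v^2}2+\int_{-\infty}^{v-V(t)}m(t,z)\,dz,$$
and $f(0,v)=v^2/2$. The integral vanishes for $v\le V(t)-2$, so $f$ is smooth across $t=0$.

Write $z=v-V(t)$, so that $f_v=v+m$ and $f_{vv}=1+m_z\ge1$. For $z\le-1$ we have $m=\chi(z)|z|^{-\nu}$, and $m_z$ is bounded. For $z\ge-1$ we have $v\ge1$ and $m_z=M^N\eta'(z/\delta)\le Cm^N\le Cf_v^N$. This proves the bound on $f_{vv}$. Since $m\le2|z|^{-\nu}$ for $z<0$, we also have $F(w)<\infty$.

Put $\Delta(t,z)=f(t,V+z)-f(t,V)$ and $p=f_v(t,V)=V+2M$. Then $\Delta\ge pz$ by convexity, and
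\begin{equation}
\Delta\ge\frac{Mz^2}{2\delta}\quad(z\ge0),\qquad\Delta\ge Vz+\frac{z^2}2-C|z|^{1-\nu}\quad(z<0).\tag{4-3}
\end{equation}

\emph{A truncation of $p$.} Let $0<\rho\le\frac12$, and write $M_\rho=M(\rho)$ and $\delta_\rho=\delta(\rho)$. Fix $\theta\in C_0^\infty(-2,2)$ with $0\le\theta\le1$ and $\theta=1$ on $[-1,1]$, and put
$$q(t)=(1-\theta(t/\rho))\,p(t)+\theta(t/\rho)M_\rho.$$
The function $q$ is smooth on $[-1,1]$, equals $p$ for $|t|\ge2\rho$, and is constant for $|t|\le\rho$. With constants independent of $\rho$,
$$|q^{(n)}|\le CM(t)|t|^{-n}\quad(|t|\ge\rho),\qquad3c_0M_\rho\le q\le CM_\rho\quad(|t|\le2\rho).$$
For $0<|t|\le2\rho$ and all $z$ we claim that
\begin{equation}
\Delta(t,z)\ge qz+c_0M_\rho|z|-CM_\rho\delta_\rho-V^2\,1_{\{V>c_0M_\rho\}}.\tag{4-4}
\end{equation}
For $z\ge0$ this follows from (4-3), the bound $M/\delta\ge cM_\rho/\delta_\rho$, and Young's inequality. For $z<0$ it follows from (4-3), the bound $q\ge3c_0M_\rho$, and the inequalities
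\begin{align*}
C|z|^{1-\nu}&\le c_0M_\rho|z|+C'M_\rho\delta_\rho,\\
Vz+z^2/2&\ge-c_0M_\rho|z|-V^2\,1_{\{V>c_0M_\rho\}}.
\end{align*}
All powers of $V$ are integrable, while $M_\rho$ is a negative power of $\rho$. Hence $\int V^2\,1_{\{V>c_0M_\rho\}}\le C\rho M_\rho\delta_\rho$.

\emph{Minimality.} Let $\var\in W_0^{n,1}(a,b)$ be nonzero, and extend it by zero. Put $\tau(t)=B\delta(t)|t|^n$, where $B\ge1$ will be fixed below. By the choice of $\sigma$,
$$M|t|^{-n}\tau^{1-\alpha}=B^{1-\alpha},\qquad\tau^\alpha=B^\alpha M\delta.$$
Suppose that $|\var(t)|\le\tau(t)$ for $|t|\ge\rho$. Then
$$\Big|\int q\var^{(n)}\Big|=\Big|\int q^{(n)}\var\Big|\le CB^{1-\alpha}\int|\var|^\alpha.$$
Take $K=CB^{1-\alpha}+1$. Using (4-4) for $|t|\le2\rho$ and $\Delta\ge pz$ elsewhere, we obtain
\begin{equation}
F(w+\var)-F(w)\ge\int|\var|^\alpha+c_0M_\rho\int_{-2\rho}^{2\rho}|\var^{(n)}|-C_3\,\rho M_\rho\delta_\rho,\tag{4-5}
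\end{equation}
where $C_3$ does not depend on $B$, $\rho$ or $\var$.

If $|\var|\le\tau$ everywhere, let $\rho\to0$ in (4-5) to get $F(w+\var)>F(w)$. Otherwise let $\rho\in(0,\frac12)$ be the largest value of $|t|$ at which $|\var(t)|\ge\tau(t)$. Apply Lemma \ref{poly}(i) on $(-2\rho,2\rho)$. Either $|\var|\ge c\tau(\rho)$ on half of this interval, or $\int_{-2\rho}^{2\rho}|\var^{(n)}|\ge c\rho^{1-n}\tau(\rho)$. Accordingly,
$$\int|\var|^\alpha\ge cB^\alpha\rho M_\rho\delta_\rho\qquad\text{or}\qquad M_\rho\int_{-2\rho}^{2\rho}|\var^{(n)}|\ge cB\rho M_\rho\delta_\rho.$$
In both cases the right side of (4-5) is positive, provided that $B$ is large enough. This choice of $B$ does not depend on $\var$.
\end{proof}

\section{Conclusion}

For integrals of order $n\ge2$, the conclusion $u\in C^{n+1}$ of the Hilbert--Weierstrass and Tonelli--Morrey theorems does not depend on the existence of an Euler--Lagrange equation. Within the class (1-1), and under the other hypotheses of Theorems \ref{classical} and \ref{weak}, the condition (D$_j$) describes exactly which moduli of continuity guarantee $j$ further derivatives. For $n=1$ this condition forces $g$ to be independent of $u$, so the phenomenon belongs to higher-order problems. The Lagrangians of Section 4 depend on $t$, and we make no claim that the same thresholds are sharp for autonomous integrals.

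\end{document}
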